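# Time- versus level-triggered consensus of single-integrator agents: The exact critical network size and the role of hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ single-integrator agents that are driven by Brownian noise and reset to consensus, without delay, at every triggering instant. Meister, Aurzada, Lifshits and Allgöwer proved that, at equal average triggering rates, periodic triggering has a lower quadratic consensus cost than level triggering with a common threshold once $N$ exceeds an unspecified number. We settle this comparison for every $N$ and every connected undirected graph: level triggering is strictly better for $N\le 37$ and strictly worse for $N\ge 38$. We then allow each agent its own constant threshold and let $N\to\infty$. The outcome is governed by the ratio $\omega$ of the largest degree to the sum of all degrees. If $\limsup\omega(\ln\ln N)^2<1/8$, periodic triggering eventually beats every choice of thresholds, and the best cost ratio is $1+(1+o(1))\pi^2/(6\ln^2N)$. If $\liminf\omega(\ln\ln N)^2>1/8$, suitable thresholds eventually beat periodic triggering.

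## 1. Introduction

Event-triggered control (ETC) is usually adopted in the expectation that it uses transmissions more efficiently than time-triggered control (TTC). For a scalar integrator, Åström and Bernhardsson [1] showed that level triggering divides the cost of periodic control by three at the same average rate. In dimension $n$, triggering on the Euclidean norm gives the cost ratio $n/(n+2)$, see [2] and [7, Prop. 2]. Schemes that never lose such a comparison are called consistent [3].

In a multi-agent system, each agent decides from its own state, and consistency can fail. Meister, Aurzada, Lifshits and Allgöwer [4,5] proved that TTC outperforms level triggering with a common threshold for all $N\ge N_0$ [5, Thm. 2]. Their asymptotic proof gives no value of $N_0$ and no information about small networks. Their simulations place the transition between 30 and 55 agents. They also observe that individual thresholds might help on irregular graphs and leave that case open [5, Rem. 9].

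Later work added network effects [6] and traced the phenomenon to the maximum norm in the triggering rule [7]. The latter paper shortens the proof and estimates the transition at about 40 by simulation. Consistent consensus schemes for complete graphs are studied in [8], and the influence of the information available to the controllers in [9]. To our knowledge, neither the critical number nor the effect of individual thresholds has been determined.

We strengthen [5, Thm. 2] in two ways, within the delay-free setting of that paper.

- For a common threshold, the comparison changes sign exactly once, between 37 and 38 agents (Theorem 1).
- For large $N$, TTC outperforms *all* constant threshold vectors if the largest share of the total degree is asymptotically below $1/(8(\ln\ln N)^2)$. The constant $1/8$ is sharp (Theorem 2).

Both proofs weigh the variance of the inter-event time against the benefit of feedback, a viewpoint taken from [5]. For Theorem 1, we combine a sign-change argument of variation-diminishing type [10] with three explicit finite sums, whose quadrature error we bound by the classical contour method [11].

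Section 2 fixes the notation and Section 3 the problem. Section 4 contains the results and Section 5 the finite sums. Section 6 concludes, and two technical proofs are given in the appendices.

## 2. Preliminaries

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ nodes with Laplacian $L$ and degrees $d_i$. As in [5], edges are counted in both directions, so $|\mathcal E|=\sum_i d_i$. We set
$$w_i=d_i/|\mathcal E|,\qquad \omega(\mathcal G)=\max_i w_i .$$
Expectation and variance are denoted by $\mathbb E$ and $\mathbb V$. The standard normal density is $\varphi$, and $\bar\Phi(z)=\int_z^\infty\varphi$. The words increasing and decreasing are meant in the weak sense. We use Hoeffding's identity
$$\mathbb V[X]=2\iint_{s<t}\mathbb P(X\le s)\,\mathbb P(X>t)\,ds\,dt. \tag{1}$$

Let $\tau$ be the exit time of a standard Brownian motion $v$ from $(-1,1)$, so that $\mathbb E[\tau]=1$ and $\mathbb E[\tau^2]=5/3$. We write $f$ for its density and $F$ for its distribution function, and put
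$$S=1-F,\qquad H=-\ln S,\qquad h=H'=f/S.$$
With $m=2k+1$, the two classical series for the density are [12]
$$f(t)=\sqrt{\frac{2}{\pi t^3}}\sum_{k\ge0}(-1)^k m\,e^{-m^2/(2t)}=\frac\pi2\sum_{k\ge0}(-1)^k m\,e^{-m^2\pi^2t/8}.$$
Jacobi's identity $\sum_{k\ge0}(-1)^k(2k+1)q^{k(k+1)/2}=\prod_{n\ge1}(1-q^n)^3$ turns them into
$$f(t)=\sqrt{\frac{2}{\pi t^3}}\,e^{-1/(2t)}\,\Pi(1/t)=\frac\pi2e^{-\pi^2t/8}\prod_{n\ge1}(1-e^{-\pi^2nt})^3, \tag{2}$$
where $\Pi(y)=\prod_{n\ge1}(1-e^{-4ny})^3$.

## 3. Problem formulation

### 3.1. Setup

The agents obey $dx_i=u_i\,dt+dv_i$ with $x_i(0)=0$ and independent standard Brownian motions $v_i$. We use the impulsive inputs of [5, Prop. 1], which reset all agents to a common value at each triggering instant and vanish in between. The cost is
$$J=\limsup_{t_f\to\infty}\frac1{t_f}\int_0^{t_f}\mathbb E[x(t)^\top Lx(t)]\,dt .$$

### 3.2. Triggering schemes

Under TTC with period $\mu$, the cost is $J_{\rm TT}(\mu)=|\mathcal E|\mu/2$ [5, Thm. 1].

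Under ETC with thresholds $\Delta\in(0,\infty)^N$, an event occurs as soon as some agent $i$ is at distance $\Delta_i$ from its state after the last reset. With $a_i=\Delta_i^2$ and independent copies $\tau_i$ of $\tau$, the first inter-event time is $T=\min_i a_i\tau_i$. The cycles are independent and identically distributed, so [5, Lem. 1] gives
$$J_{\rm ET}(\Delta)=\frac1{\mathbb E[T]}\,\mathbb E\Big[\int_0^T x(t)^\top Lx(t)\,dt\Big]. \tag{3}$$
We compare the schemes at equal average rates through
$$\rho(\mathcal G,\Delta)=\frac{J_{\rm ET}(\Delta)}{J_{\rm TT}(\mathbb E[T])},\qquad \rho^*(\mathcal G)=\inf_\Delta\rho(\mathcal G,\Delta).$$
By Brownian scaling, $\rho$ does not change when all thresholds are multiplied by the same factor.

For $\Delta_i\equiv1$, [5, Lem. 5] states that $\mathbb E[T]\sim1/(2\ln N)$ and $\mathbb V[T]\sim\pi^2/(24\ln^4N)$. Hence, for any common threshold,
$$\frac{\mathbb V[T]}{\mathbb E[T]^2}\sim\frac{\pi^2}{6\ln^2N}. \tag{4}$$

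## 4. Main results

We first derive an exact expression for the cost ratio and then treat common and individual thresholds in turn.

### 4.1. Preliminaries

**Lemma 1.** *The exit time $\tau$ has the following properties.*

(a) *$h$ is increasing, and $h\le\pi^2/8$.*

(b) *$tf'(t)/f(t)$ is decreasing.*

(c) *$y\mapsto H(1/y)$ is log-convex on $[4,\infty)$.*

(d) *$F(x/y)\ge\sqrt x\,e^{-y(1-x)/(2x)}F(1/y)$ for $y>0$ and $0<x\le1$.*

(e) *As $t\to0$, we have $H(t)\sim F(t)\sim2t^2f(t)\sim\sqrt{8t/\pi}\,e^{-1/(2t)}$ and $\int_0^tF\sim2t^2F(t)$.*

**Proof.** See Appendix A.

The benefit of feedback is that an agent which has not yet triggered has a reduced variance. To quantify it, let
$$c(t)=\mathbb E[v(t)^2\mid\tau>t],\qquad g(t)=t-c(t),\qquad G(t)=g(t)S(t).$$

**Lemma 2.** *We have $G(t)=\int_0^t(1-s)f(s)\,ds$ and $g'=h(1-c)$. Moreover, $0\le g(t)\le\min\{t,H(t)\}$ and $c\le1-8/\pi^2$.*

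**Proof.** Optional stopping of $v(t)^2-t$ at $t\wedge\tau$ gives the formula for $G$. Differentiating $g=G/S$ yields $g'=h(1-c)$, and the bounds on $g$ follow from $0\le c\le1$. By Lemma 1(a),
$$c'=1-h(1-c)\ge\tfrac{\pi^2}8\big(c-(1-8/\pi^2)\big).$$
If $c$ ever exceeded $1-8/\pi^2$, it would therefore grow without bound, contradicting $c\le1$. □

Let $\Lambda(t)=\sum_iH(t/a_i)$, so that $\mathbb P(T>t)=e^{-\Lambda(t)}$. The function $\Lambda$ is convex by Lemma 1(a).

**Lemma 3.** *For every graph and every threshold vector,*
$$\mathbb E[T]^2(\rho-1)=\mathbb V[T]-\Gamma,\qquad \Gamma=2\int_0^\infty e^{-\Lambda(t)}\sum_iw_ia_i\,g(t/a_i)\,dt\ge0. \tag{5}$$

**Proof.** Replacing one $v_i$ by $-v_i$ leaves $T$ unchanged, so the mixed terms in (3) vanish, as in [5, Lem. 2]. By independence and scaling,
$$\mathbb E[v_i(t)^2\mathbb 1_{T>t}]=e^{-\Lambda(t)}\big(t-a_ig(t/a_i)\big).$$
Summing with the weights $2w_i$ and integrating gives $\rho\,\mathbb E[T]^2=\mathbb E[T^2]-\Gamma$. □

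### 4.2. Common threshold

Let $\Delta_i\equiv1$. The right-hand side of (5) then does not depend on the graph and equals
$$D_N=2\int_0^\infty c\,S^N\,dt-\Big(\int_0^\infty S^N\,dt\Big)^2 .$$

**Lemma 4.** *There is a function $K$, independent of $N$, with $D_N=N\int_0^\infty hS^NK\,dt$ and such that $K(t)<0$ implies $K(t')<0$ for all $t'>t$.*

**Proof.** Let $\mathcal K_t=\{(s,s')\in(0,t)^2:H(s)+H(s')\le H(t)\}$, and denote its area by $|\mathcal K_t|$. For $u\ge0$,
$$e^{-Nu}=N\int_0^\infty\mathbb 1_{u\le H(t)}\,h(t)S(t)^N\,dt.$$
Applying this with $u=H(s)$ and with $u=H(s)+H(s')$ gives the representation with the continuous function
$$K(t)=2\int_0^tc-|\mathcal K_t|=A(t)-B(t),\qquad A(t)=t^2-|\mathcal K_t|,\quad B(t)=2\int_0^tg>0 .$$
Put $\bar t=2.2^{-2}$. It suffices to show that $A/B$ decreases on $(0,\bar t\,]$ and that $K$ decreases on $[\bar t,\infty)$. The numerical values below follow from (2) and the series (9) in Section 5, with $\varphi(2.2)\approx0.0354746$, $\bar\Phi(2.2)\approx0.0139034$ and $\bar\Phi(2.5)\approx0.0062097$.

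*Step 1: $A(t)/t^4$ decreases on $(0,\bar t\,]$.* Write $y=1/t\ge4$ and $\tilde H(y)=H(1/y)$. The substitution $s=1/(y+\xi)$, $s'=1/(y+\xi')$ gives
$$\frac{A(t)}{t^4}=\int_0^\infty\!\!\int_0^\infty\frac{\mathbb 1\{\tilde H(y+\xi)+\tilde H(y+\xi')>\tilde H(y)\}}{(1+\xi/y)^2(1+\xi'/y)^2}\,d\xi\,d\xi' .$$
By Lemma 1(c), $\tilde H(y+\xi)/\tilde H(y)$ increases in $y$. Hence the integrand increases in $y$.

*Step 2: $B(t)/t^4$ increases on $(0,\bar t\,]$.* Since $g(s)\le G(s)/S(t)$ for $s\le t$, we have $tB'-4B\ge2W/S$, where
$$W(t)=tG(t)-4\int_0^tG=t^2\int_0^1(4x-3)\,G'(tx)\,dx .$$
By Lemma 1(b), $sG''(s)/G'(s)=sf'(s)/f(s)-s/(1-s)$ decreases on $(0,1)$. For $t\le\bar t$, the positive ratio $r(x)=G'(tx)/G'(\bar tx)$ therefore increases in $x$. Splitting the integral at $x=3/4$ yields
$$W(t)/t^2\ge r(3/4)\,W(\bar t)/\bar t^{\,2}.$$

It remains to check that $W(\bar t)=\int_0^{\bar t}(4s-3\bar t)(1-s)f(s)\,ds$ is positive. Replacing $\Pi$ by 1 in (2) changes this integral by less than $1-\Pi(4.84)<10^{-7}$. After that replacement, integration by parts gives the value
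$$\tfrac43\Big[(16+5\bar t)\frac{\varphi(2.2)}{2.2}-(16+18\bar t)\,\bar\Phi(2.2)\Big]>6\cdot10^{-4}.$$

*Step 3: $K$ decreases on $[\bar t,\infty)$.* Define $b(t)$ by $2H(b(t))=H(t)$. For $s'<b(t)$, the section of $\mathcal K_t$ at height $s'$ is an interval $(0,s]$ with $b(t)<s<t$. Convexity gives $H(s+\delta)-H(s)\le H(t+\delta)-H(t)$, so the corresponding section of $\mathcal K_{t+\delta}$ is longer by at least $\delta$. The added points lie on one side of the diagonal, and their mirror images are added too. Thus
$$|\mathcal K_{t+\delta}|\ge|\mathcal K_t|+2\delta\,b(t),$$
and the upper right derivative of $K$ is at most $2(c-b)$.

We show that $b>c$ on $[\bar t,\infty)$. At the left endpoint, $G(\bar t)>0.0467$ and $S(\bar t)<0.9444$ give $c(\bar t)<0.16$. Also, $S(0.16)^2>0.95>S(\bar t)$ gives $b(\bar t)>0.16$. For $t\ge\bar t$, we have $h(t)\ge f(\bar t)>0.75$, so Lemmas 1(a) and 2 yield
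$$c'(t)\le1-0.75\cdot\frac8{\pi^2}<\frac12\le\frac{h(t)}{2h(b(t))}=b'(t).\qquad\square$$

**Lemma 5.** *We have $D_{37}<0<D_{38}$.*

**Proof.** See Section 5.

These two lemmas decide the comparison for every network size.

**Theorem 1.** *In the setting of Section 3, let all $N\ge2$ agents use the same threshold. Then, on every connected undirected graph,*
$$J_{\rm ET}<J_{\rm TT}(\mathbb E[T])\quad\text{if }N\le37,\qquad J_{\rm ET}>J_{\rm TT}(\mathbb E[T])\quad\text{if }N\ge38 .$$

**Proof.** By Lemma 5, $K$ takes both signs. By Lemma 4, there is therefore a $t_*\in(0,\infty)$ with $K\ge0$ on $(0,t_*)$ and $K<0$ on $(t_*,\infty)$. In
$$\frac{D_N}{N\,S(t_*)^N}=\int_0^\infty h(t)\Big(\frac{S(t)}{S(t_*)}\Big)^NK(t)\,dt,$$
the integrand increases in $N$ for every $t$. The left-hand side is thus negative for $N\le37$ and positive for $N\ge38$. Lemma 3 gives the claim. □

**Remark 1.** Maximum-norm sampling of an $n$-dimensional integrator with cost $x^\top x$ leads to the same quantity $D_n$. The smallest admissible $n_0$ in [7, Thm. 1] is therefore also 38.

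### 4.3. Individual thresholds

A low threshold for a highly connected agent increases $\Gamma$. It also causes occasional early events, which increase $\mathbb V[T]$. The next two lemmas determine the balance between these effects. For $0<\omega<1$, we single out the following part of the variance (1):
$$V_\omega=2\iint_{0<s<(1-\omega)t}\mathbb P(T\le s)\,\mathbb P(T>t)\,ds\,dt\le\mathbb V[T].$$

**Lemma 6.** *For each $\varepsilon\in(0,1/8)$ there is an $\omega_0>0$ such that, whenever $\omega(\mathcal G)\le\omega\le\omega_0$, every threshold vector satisfies*
$$\Gamma\le(1-\varepsilon)V_\omega+e^{-(1-2\varepsilon)/\sqrt{2\omega}}\;\mathbb E[T^2].$$

**Proof.** All $o(1)$ terms refer to $\omega\to0$ and are uniform in the graph, the thresholds and $t$. For $t>0$, let $y_i=a_i/t$ and
$$\beta(t)=\sum_iw_iy_i\,g(1/y_i)\le1,\qquad I(t)=\int_0^{1-\omega}\mathbb P(T\le xt)\,dx .$$
The integrals of $\beta$, $I$ and $1$ against $2te^{-\Lambda(t)}dt$ are $\Gamma$, $V_\omega$ and $\mathbb E[T^2]$, respectively.

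For a cutoff $Y$, put $\Lambda_Y=\sum_{i:\,y_i\le Y}H(1/y_i)$. We have $g\le H$, and $H(1/y)\le e^{-y/2}$ for large $y$ by Lemma 1(e). Hence, for large $Y$,
$$\beta\le\omega Y\Lambda_Y+Ye^{-Y/2}. \tag{6}$$

Next, let $\lambda(x)=\sqrt x\,e^{-Y(1-x)/(2x)}\le1$. For $p_i\in[0,1]$, the map $\lambda\mapsto\prod_i(1-\lambda p_i)$ is convex on $[0,1]$. Together with Lemma 1(d), this gives
$$\mathbb P(T\le xt)\ge1-\prod_{i:\,y_i\le Y}\big(1-\lambda(x)F(1/y_i)\big)\ge\lambda(x)(1-e^{-\Lambda_Y}).$$
Since $\int_0^1\lambda=\int_0^\infty(1+r)^{-5/2}e^{-Yr/2}\,dr\ge2/(Y+5)$, we obtain
$$I\ge\Big(\frac2{Y+5}-\omega\Big)(1-e^{-\Lambda_Y}). \tag{7}$$

Now fix $Y=(1-\varepsilon)\sqrt{2/\omega}$, $Z=\omega^{-1/5}$ and $M=\omega^{-1/2}$. Every $t$ belongs to at least one of the following ranges.

*The range $\Lambda_Y\le\varepsilon$.* Here $1-e^{-\Lambda_Y}\ge(1-\varepsilon/2)\Lambda_Y$. By (7),
$$\omega Y\Lambda_Y\le\frac{(1-\varepsilon)^2+o(1)}{1-\varepsilon/2}\,I\le(1-\varepsilon)I .$$
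Thus (6) gives $\beta\le(1-\varepsilon)I+Ye^{-Y/2}$.

*The range $\Lambda_Y>\varepsilon$, $\Lambda(t)\le M$.* By (7), $I\ge(1-e^{-\varepsilon})/Y$, so $Ze^{-Z/2}=o(1)I$. The inequality $u\le(1+u)(1-e^{-u})$ and (7) with cutoff $Z$ give $\Lambda_Z\le(1+M)ZI$. Then (6) with cutoff $Z$ yields
$$\beta\le\big(\omega Z^2(1+M)+o(1)\big)I=o(1)I.$$

*The range $\Lambda(t)>M$.* Let $q_u=\Lambda^{-1}(u)$. Convexity gives $q_M\le Mq_1$ and $\Lambda(t)\ge Mt/q_M$ for $t\ge q_M$. Moreover, $\mathbb E[T^2]\ge q_1^2/e$. As $\beta\le1$, this range contributes to $\Gamma$ at most
$$\int_{q_M}^\infty2te^{-Mt/q_M}\,dt=\frac{2q_M^2(M+1)}{M^2}e^{-M}\le2e(M+1)e^{-M}\,\mathbb E[T^2].$$

The claim follows because $Ye^{-Y/2}+2e(M+1)e^{-M}\le e^{-(1-2\varepsilon)/\sqrt{2\omega}}$ for small $\omega$. □

**Lemma 7.** *For each $\varepsilon\in(0,1/8)$ there are $C,N_1,\omega_0>0$ with the following property. If $N\ge N_1$ and $0<\omega\le\min\{\omega_0,\omega(\mathcal G)\}$, then some threshold vector with at most two distinct entries satisfies $\mathbb E[T]\le1$ and*
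$$\mathbb V[T]-\Gamma\le\frac C{\ln^2N}-e^{-(1+4\varepsilon)/\sqrt{2\omega}} .$$

**Proof.** Let agent 1 have maximal degree, and set $a_1=Y=(1+\varepsilon)\sqrt{2/\omega}$. Give the other agents the common threshold for which $U=\min_{i\ge2}a_i\tau_i$ has mean 1. Then $T=\min\{Y\tau_1,U\}$, and $\mathbb V[U]=O(\ln^{-2}N)$ by (4).

The conditional mean $\mathbb E[T\mid U]$ is a 1-Lipschitz function of $U$, so its variance is at most $\mathbb V[U]$. Furthermore,
$$\mathbb V[T\mid U]\le\mathbb E[(U-Y\tau_1)_+^2\mid U]=2\int_0^U\!\!\int_0^tF(s/Y)\,ds\,dt.$$
Keeping only agent 1 in $\Gamma$ and using $w_1\ge\omega$, we find
$$\mathbb V[T]-\Gamma\le\mathbb V[U]-2\int_0^\infty\mathbb P(U>t)\psi(t)\,dt,\qquad\psi(t)=Y\Big(\omega G(t/Y)-\int_0^{t/Y}F\Big).$$
By Lemmas 1(e) and 2, uniformly in $0<t\le2$ as $\omega\to0$,
$$\psi(t)=\omega YF(t/Y)\Big(1-\frac{t^2}{(1+\varepsilon)^2}+o(1)\Big).$$
In particular, $\psi\ge0$ on $(0,\alpha]$ for small $\omega$, where $\alpha=1+\varepsilon/2$.

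On $[1-2\varepsilon,1-\varepsilon]$, Chebyshev's inequality gives $\mathbb P(U>t)\ge1/2$ for large $N$. By Lemma 1(e),
$$2\int_0^{\alpha}\mathbb P(U>t)\psi(t)\,dt\ge\exp\Big(-\frac{(1+o(1))Y}{2(1-2\varepsilon)}\Big)\ge e^{-(1+4\varepsilon)/\sqrt{2\omega}},$$
since $(1+\varepsilon)/(1-2\varepsilon)<1+4\varepsilon$. Finally, $\psi(t)\ge-t$, so the range $t>\alpha$ adds at most
$$\mathbb E[(U^2-\alpha^2)_+]\le\frac{\alpha^2}{(\alpha-1)^2}\,\mathbb V[U].\qquad\square$$

We can now state the second main result.

**Theorem 2.** *In the setting of Section 3, let $\mathcal G_N$ be connected undirected graphs on $N\to\infty$ nodes, and let $\omega_N=\omega(\mathcal G_N)$.*

(i) *If $\limsup\omega_N(\ln\ln N)^2<1/8$, then*
$$\rho^*(\mathcal G_N)=1+(1+o(1))\frac{\pi^2}{6\ln^2N},$$
*and a common threshold attains this asymptotic value. In particular, for all large $N$, TTC outperforms level triggering with every threshold vector.*

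(ii) *If $\liminf\omega_N(\ln\ln N)^2>1/8$, then, for all large $N$, level triggering with two suitable threshold values outperforms TTC. If in addition $\omega_N\to0$, then*
$$\rho^*(\mathcal G_N)=1-\exp\Big(-\frac{1+o(1)}{\sqrt{2\omega_N}}\Big).$$

**Proof.** Write $\ell=\ln\ln N$ and $V=\mathbb V[T]$. For lower bounds on $\rho$, we scale the thresholds so that $\mathbb E[T]=1$. Whenever Lemma 6 applies, it gives with $\eta=e^{-(1-2\varepsilon)/\sqrt{2\omega}}$
$$\rho-1\ge V-(1-\varepsilon)V_\omega-\eta(1+V)\ge(\varepsilon-\eta)V-\eta. \tag{8}$$

*Part (i).* The upper bound follows from (4) and $\Gamma\ge0$. For the lower bound, choose $\theta\in(0,1/8)$ such that $\omega_N\le\omega:=\theta/\ell^2$ for large $N$. Then choose $\varepsilon$ with $(1-2\varepsilon)/\sqrt{2\theta}>2$, so that $\eta=o(\ln^{-2}N)$. All estimates below are uniform in the thresholds.

If $V\ge2/(\varepsilon\ln^2N)$, then (8) gives $\rho-1\ge(2-o(1))/\ln^2N$. This suffices because $\pi^2/6<2$. We may therefore assume that $V<2/(\varepsilon\ln^2N)$, in which case (8) gives
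$$\rho-1\ge V-V_\omega-o(\ln^{-2}N).$$

Fix $R>1$. By Chebyshev's inequality, the quantiles $q_{1/R}=\Lambda^{-1}(1/R)$ and $q_R=\Lambda^{-1}(R)$ are both $1+O(1/\ln N)$. Hence $q_{1/R}>(1-\omega)q_R$ for large $N$, and (1) yields
$$V-V_\omega\ge2\iint_{q_{1/R}<s<t<q_R}(1-e^{-\Lambda(s)})\,e^{-\Lambda(t)}\,ds\,dt .$$

We next bound $t\Lambda'(t)=\sum_iy_i^{-1}h(1/y_i)$ on $[q_{1/R},q_R]$, where $y_i=a_i/t$. The quotient $y^{-1}h(1/y)/H(1/y)$ is continuous. By Lemma 1(a) and (e), it tends to 1 as $y\to0$ and is asymptotic to $y/2$ as $y\to\infty$.

Let $Y=2\ln N+4\ell$. The agents with $y_i\le Y$ thus contribute at most $(1+o(1))\Lambda(t)\ln N$. The others contribute at most $NYe^{-Y/2}=o(1)$. Consequently, $\Lambda'\le(1+o(1))\Lambda\ln N$ on this interval.

Substituting $u=\Lambda(s)$ and $u'=\Lambda(t)$ now gives
$$V-V_\omega\ge\frac{1-o(1)}{\ln^2N}\cdot2\iint_{1/R<u<u'<R}(1-e^{-u})\,e^{-u'}\,\frac{du\,du'}{uu'}.$$
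By (1), the last factor converges as $R\to\infty$ to the variance of the logarithm of a standard exponential variable, which is $\pi^2/6$.

*Part (ii).* Choose $\theta>1/8$ with $\omega_N\ge\theta/\ell^2$ for large $N$. Let $\varepsilon$ be so small that $(1+4\varepsilon)/\sqrt{2\theta}<2$. In Lemma 7 with $\omega=\theta/\ell^2$, the exponential term then dominates $C/\ln^2N$. Hence $\rho<1$ by Lemma 3.

If $\omega_N\to0$, we may take $\omega=\omega_N$ in both Lemma 7 and (8). For large $N$, this gives
$$\tfrac12e^{-(1+4\varepsilon)/\sqrt{2\omega_N}}\le1-\rho^*(\mathcal G_N)\le e^{-(1-2\varepsilon)/\sqrt{2\omega_N}}.$$
Since $\varepsilon$ can be taken arbitrarily small, the claim follows. □

**Corollary 1.** *Fix $\theta>0$ and let $N$ be sufficiently large. If $\theta<1/4$, TTC outperforms every threshold vector on every connected graph with maximum degree at most $\theta N/(\ln\ln N)^2$. If $\theta>1/4$, some threshold vector outperforms TTC on every tree with maximum degree at least $\theta N/(\ln\ln N)^2$.*

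**Proof.** Connected graphs satisfy $|\mathcal E|\ge2(N-1)$, with equality for trees. A sequence of counterexamples with $N\to\infty$ would thus contradict Theorem 2. □

**Remark 2.** Regular graphs have $\omega=1/N$ and fall under part (i). Stars have $\omega=1/2$ and fall under part (ii). The topology, which is irrelevant for a common threshold, therefore decides the comparison once thresholds are tuned individually.

## 5. Numerical evaluation

This section proves Lemma 5 by reducing it to three finite sums. Let $\sigma(z)=S(z^{-2})$ and $\gamma(z)=G(z^{-2})$. By (2) and Lemma 2,
$$\sigma'(z)=4\varphi(z)\Pi(z^2),\qquad\gamma(z)=\int_z^\infty(1-x^{-2})\sigma'(x)\,dx.$$
Termwise integration of the first series for $f$ gives, with $m=2k+1$,
$$\sigma(z)=1-4\sum_{k\ge0}(-1)^k\bar\Phi(mz),\qquad\gamma(z)=4\sum_{k\ge0}(-1)^k\Big[(1+m^2)\bar\Phi(mz)-\frac mz\varphi(mz)\Big]. \tag{9}$$

Set $\kappa=0.1525$ and
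$$\Psi_N=\sigma^{N-1}\big[N\sigma'\,(z^{-2}-\kappa)^2-4\gamma z^{-3}\big],\qquad\Xi=38\,\sigma^{37}\sigma'\,(z^{-2}-\kappa).$$
The variable $T^{-1/2}$ has density $N\sigma^{N-1}\sigma'$. Writing $\mu_N=\mathbb E[T]$, we obtain from (5)
$$\int_0^\infty\Psi_N\,dz=D_N+(\mu_N-\kappa)^2,\qquad\int_0^\infty\Xi\,dz=\mu_{38}-\kappa. \tag{10}$$

**Lemma 8.** *For each $\Psi\in\{\Psi_{37},\Psi_{38},\Xi\}$,*
$$\Big|\int_0^\infty\Psi\,dz-\sum_{k=11}^{60}\tfrac1{10}\Psi(k/10)\Big|<3\cdot10^{-8}.$$

**Proof.** See Appendix B.

Tables 1–3 list the summands, each to within one unit. They are computed from (9) and ten-decimal values of $\varphi$ and $\bar\Phi$. Only the terms $m=1,3$ matter at this precision. The node $z$ is the sum of the row and column labels.

**Table 1.** $\Psi_{37}(z)/10$ in units of $10^{-9}$. The entries sum to $-316$.

| | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 |
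|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 10 | 201 | 1941 | 10471 | 35029 | 78042 | 120136 | 125550 |
| 2 | 71763 | −27797 | −132301 | −201717 | −218018 | −187334 | −129251 | −64597 | −8192 | 32847 |
| 3 | 57503 | 68292 | 69058 | 63586 | 54935 | 45270 | 35942 | 27675 | 20763 | 15227 |
| 4 | 10942 | 7720 | 5354 | 3655 | 2457 | 1629 | 1065 | 687 | 437 | 275 |
| 5 | 171 | 105 | 64 | 38 | 23 | 13 | 8 | 4 | 2 | 1 |

**Table 2.** $\Psi_{38}(z)/10$ in units of $10^{-7}$. The entries sum to $262$.

| | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 1 | 15 | 84 | 298 | 693 | 1108 | 1201 |
| 2 | 729 | −213 | −1236 | −1939 | −2124 | −1838 | −1269 | −626 | −61 | 352 |
| 3 | 599 | 707 | 713 | 655 | 566 | 466 | 370 | 285 | 214 | 157 |
| 4 | 112 | 79 | 55 | 38 | 25 | 17 | 11 | 7 | 4 | 3 |
| 5 | 2 | 1 | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |

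**Table 3.** $\Xi(z)/10$ in units of $10^{-5}$. The entries sum to $-114$.

| | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 0 | 1 | 4 | 19 | 60 | 136 | 234 |
| 2 | 320 | 351 | 311 | 209 | 79 | −47 | −145 | −205 | −230 | −228 |
| 3 | −208 | −180 | −148 | −118 | −91 | −68 | −50 | −37 | −26 | −18 |
| 4 | −13 | −9 | −6 | −4 | −3 | −2 | −1 | −1 | 0 | 0 |
| 5 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |

**Proof of Lemma 5.** Allowing 50 units of rounding error per table and adding the error from Lemma 8, we deduce from (10) that
$$D_{37}\le(-316+50+30)\cdot10^{-9}<0.$$
In the same way, $|\mu_{38}-\kappa|<0.002$, and therefore
$$D_{38}\ge(262-50-1)\cdot10^{-7}-0.002^2>0.\qquad\square$$

As a check on the arithmetic, the even and odd nodes of Table 1 form two separate quadratures of half the integral. They sum to $-157$ and $-159$.

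The cost ratios are approximately $0.999986$ for $N=37$ and $1.0011$ for $N=38$. These small margins explain why the Monte Carlo experiments in [5,7] located the transition only roughly.

## 6. Conclusion

In the delay-free single-integrator consensus problem of [5], level triggering with a common threshold outperforms periodic triggering exactly when there are at most 37 agents. In large networks, individual thresholds restore this advantage if one agent holds a share of the total degree asymptotically above $1/(8(\ln\ln N)^2)$. They cannot do so if all shares are asymptotically below that value.

Theorem 2 is asymptotic. It gives no explicit network size for individual thresholds and does not decide the boundary case $\omega_N(\ln\ln N)^2\to1/8$. These questions, as well as extensions to delays and other agent dynamics, are left for future work.

## Appendix A. Proof of Lemma 1

(a) By the second product in (2), $f$ is log-concave and $f(t+s)/f(t)\ge e^{-\pi^2s/8}$. Hence $1/h(t)=\int_0^\infty f(t+s)/f(t)\,ds$ is decreasing and at least $8/\pi^2$.

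(b) The same product gives
$$\frac{tf'(t)}{f(t)}=-\frac{\pi^2t}8+3\sum_{n\ge1}\frac{\pi^2nt}{e^{\pi^2nt}-1},$$
and every term is decreasing.

(c) We have $F(1/y)=\int_0^\infty p(y+r)\,dr$ with $p(r)=\sqrt{2/(\pi r)}\,e^{-r/2}\Pi(r)$. For $r\ge4$,
$$r^2(\ln p)''(r)=\frac12-3\sum_{n\ge1}\Big(\frac{2nr}{\sinh 2nr}\Big)^2\ge\frac12-3\sum_{n\ge1}\Big(\frac{8n}{\sinh 8n}\Big)^2>0.$$
Log-convexity is preserved by integrals, positive powers and sums. It therefore passes from $p$ to $F(1/y)$, and then to $H(1/y)=\sum_{k\ge1}F(1/y)^k/k$.

(d) Let $\xi=y(1-x)/x$, so that $y+\xi=y/x$. Since $\Pi$ is increasing, $p(r+\xi)\ge\sqrt x\,e^{-\xi/2}p(r)$ for $r\ge y$. Integrating over $r\ge y$ gives the claim.

(e) As $t\to0$, we have $f\sim f_0$, where $f_0(t)=\sqrt{2/(\pi t^3)}\,e^{-1/(2t)}$. Moreover, $(2t^2f_0)'\sim f_0$ and $(4t^4f_0)'\sim2t^2f_0$. L'Hôpital's rule gives $F\sim2t^2f_0$ and $\int_0^tF\sim4t^4f_0$. Finally, $H\sim F$ because $F\to0$. □

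## Appendix B. Proof of Lemma 8

*Bounds on a half-strip.* The functions $\sigma$ and $\gamma$ are holomorphic near the set of all $z=x+iy$ with $x\ge1.05$ and $|y|\le0.4$. On this set, $\operatorname{Re}z^2\ge0.9425$, so $|\Pi(z^2)|\le1.08$. Since also $|\varphi(z)|\le e^{0.08}\varphi(x)$, we get
$$|\sigma'(z)|\le5\varphi(x),\qquad|\sigma(z)|\le\sigma(x)+5|y|\varphi(x),\qquad|\gamma(z)|\le10\bar\Phi(x)\le10\varphi(x).$$
The last bound follows by integrating along a horizontal ray.

For real $x\ge1.05$, we have $\Pi(x^2)\ge0.95$ and hence $\sigma(x)\le1-3.8\,\bar\Phi(x)$. It follows that
$$|\sigma(z)|\le1+2\varphi(x)-3.8\,\bar\Phi(x)\le1.03,$$
because the middle expression is maximal at $x=1.9$. Using $|z^{-2}-\kappa|\le1.06$ and $1.03^{37}<3$, we find for all three integrands, with $N\in\{37,38\}$,
$$|\Psi(z)|\le260\,|\sigma(z)|^{N-1}\varphi(x)\le780\,\varphi(x).$$

*Discretization error.* Let $C_\pm$ run from $1.05$ to $1.05\pm0.4i$ and then horizontally to infinity. The residue theorem gives
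$$\sum_{k\ge11}\tfrac1{10}\Psi(k/10)-\int_{1.05}^\infty\Psi\,dz=\int_{C_+}\frac{\Psi(z)\,dz}{e^{-20\pi iz}-1}+\int_{C_-}\frac{\Psi(z)\,dz}{e^{20\pi iz}-1}.$$
The horizontal parts contribute at most $1560\,\bar\Phi(1.05)/(e^{8\pi}-1)<3\cdot10^{-9}$.

On the vertical parts, the denominators have modulus $e^{20\pi|y|}+1$. From $\sigma(1.05)<0.42$ and $\varphi(1.05)<0.23$, we get $|\sigma(z)|\le0.42+1.15|y|<1$ there. Maximizing over $|y|$ shows that $(0.42+1.15|y|)^{36}e^{-20\pi|y|}<10^{-12}$. The vertical parts therefore contribute less than $10^{-10}$.

*The range $z<1.05$.* Here $\sigma<0.42$. We return to the variable $t$ and use $G\le tS$. Since $\mathbb E[(\tau-\kappa)^2]$, $\mathbb E|\tau-\kappa|$ and $\mathbb E[\tau^2]$ are at most $5/3$, we obtain
$$\int_0^{1.05}|\Psi|\,dz\le39\cdot\tfrac53\cdot0.42^{36}<10^{-11}.$$

*The nodes $z>6$.* Here $\sigma\le1$, $\sigma'\le4\varphi$, $0\le\gamma\le4\bar\Phi$ and $|z^{-2}-\kappa|\le\kappa$. Thus $|\Psi|\le24\varphi$, and the omitted summands total at most $24\,\bar\Phi(6)<2.4\cdot10^{-8}$.

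These errors add up to less than $3\cdot10^{-8}$. □
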